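# HiLag: Order-Optimal Training Time under a Staleness Threshold for Strongly Convex Hierarchical Federated Learning with Fixed Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous hierarchical federated learning systems such as HiFlash accept an upload only if at most τ other uploads were accepted while it was being computed. We determine, up to universal constants, the shortest training time compatible with this rule. We consider M equally weighted edges with fixed, known latencies $L_1\ge\dots\ge L_M$ and smooth, strongly convex losses of condition number $\kappa\ge2M$. Over randomized zero-respecting algorithms with unlimited local computation, in unbounded dimension, the optimal worst-case expected time to relative accuracy $\epsilon\le e^{-6}$ is

$$\Theta\Bigg(\sqrt{\frac\kappa M}\,\ln\frac1\epsilon\;\Big[\|L\|_2+\frac{\|L\|_1}{\tau+1}+\sum_{m\le M/(\tau+1)}\frac{L_m}{\sqrt m}\Big]\Bigg).$$

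The matching method, HiLag, has a data-independent schedule and also uses an order-optimal number of uploads from each edge. In this model, asynchrony gains only a constant factor over synchronous rounds of at most τ+1 edges when $\tau=O(M^{1/3})$. Its largest possible gain at any threshold is $\Theta(\sqrt{\ln M})$.

**Index Terms:** Federated learning, staleness control, time complexity, lower bounds, variance reduction.

## 1 Introduction

Hierarchical federated learning (FL) places edge servers between the clients and the cloud [3]. In the HiFL scheme of Wu et al. [1], each edge aggregates its clients synchronously, and the cloud absorbs edge models asynchronously, as in FedAsync [2]. Its refinement, HiFlash, trains a reinforcement learning agent to admit edges and give them staleness thresholds, up to a cap τ. The agent minimizes a weighted sum of training time, computation cost and communication cost.

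The convergence bound in [1] favors small staleness and ends at a nonzero error floor. The experiments in [1] show that a small threshold saves resources but lengthens training. Neither reveals how well the best controller could do, particularly if it could also replace the training rule. Existing optimal rates do not answer this either. They count gradient evaluations or rounds [4], [5], or they measure time without a constraint on staleness [12].

We ask how fast any training rule and any controller can be under threshold τ. We work with equally weighted edges, fixed latencies, strongly convex losses with $\kappa\ge2M$, and zero-respecting algorithms. Every data-dependent message from an edge counts as an upload. Within this model, our contributions are the following.

- We design HiLag, an accelerated method that never exceeds the threshold, has no error floor, and evaluates one edge gradient per upload (Theorem 1).
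- We prove a matching lower bound for every latency profile and every threshold (Theorem 2). The threshold enters twice. It limits parallel work, and it forces a separate charge for each of the $M/(\tau+1)$ slowest edges.
- We also determine the optimal time of synchronous rounds, which gives the exact order of the largest gain from asynchrony at each threshold (Corollary 1).
- We show that time and resource cost can be minimized simultaneously, up to constants (Corollary 3).

Section 2 defines the model. Sections 3 and 4 present and analyze HiLag. Section 5 proves the lower bound, and Section 6 draws the consequences for staleness control. Sections 7 and 8 discuss related work and limitations.

## 2 Preliminaries

### 2.1 Hierarchical Federated Learning

Fix a client-edge association. Edge $m$ has loss $F^m$, the average of its clients' losses. The objective is $F=\frac1M\sum_{m=1}^MF^m$, with minimizer $\omega^*$. Models lie in $\mathbb R^d$ or $\ell_2$, and training starts at $0$.

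A *job* consists of a download, local computation and an upload. A job of edge $m$ takes $L_m$ time slots. Computation in the cloud is free.

**Assumption 1.** Each $F^m$ is μ-strongly convex and β-smooth. We have $M\ge2$, $\kappa=\beta/\mu\ge2M$ and $0<\epsilon\le e^{-6}$. The latencies $L_1\ge\dots\ge L_M$ are positive integers. These parameters are known.

Assumption 1 holds throughout. Table 1 lists the notation, and $\asymp$ means equality up to universal constant factors. We allow $\tau=\infty$.

**Table 1. Key notation.**

| Symbol | Meaning |
|---|---|
| $b$ | $\tau+1$ |
| $\gamma$ | $\sqrt{M/\kappa}\le1/\sqrt2$ |
| $R$ | $\gamma^{-1}\ln(1/\epsilon)\ge6$ |
| $\Gamma_n$ | $\sum_{m\le n}L_m/\sqrt m$, with $\Gamma_0=0$ |
| $\Lambda_\tau$ | $\lVert L\rVert_2+\lVert L\rVert_1/b+\Gamma_{\lfloor M/b\rfloor}$ |
| $\Lambda^{\rm syn}_\tau$ | $\lVert L\rVert_1/b+\Gamma_M$ |

### 2.2 Algorithms with a Staleness Threshold

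**Definition 1 (τ-stale algorithm).** A run consists of uploads $j=1,\dots,J$. Using a random seed and uploads $1,\dots,j-1$, the cloud either stops and outputs $\hat\omega$, or chooses an edge $m_j$, an index $0\le r_j<j$ and an acceptance time $C_j$ such that

$$j-1-r_j\le\tau,\qquad C_j\ge\max\{C_{j-1},\,C_{r_j}+L_{m_j}\},\qquad C_0=0.\tag{1}$$

In job $j$, edge $m_j$ knows the seed and uploads $1,\dots,r_j$. It makes any finite number of adaptive value, gradient or proximal queries to $F^{m_j}$, and uploads all the answers.

The algorithm is *zero-respecting* [6]. A query may be nonzero only on coordinates that were nonzero in an answer known to that job. The output may be nonzero only on coordinates that were nonzero in an uploaded answer.

The training time is $T=C_J$, and $n_m$ is the number of uploads from edge $m$.

Thus τ = 0 means that edges work one at a time. The cloud chooses $(m_j,r_j)$ with hindsight, so the definition covers rejected check-ins, idle periods and jobs discarded by the cloud. It does not let an edge signal for free by staying silent. On our hard instances, all clients of an edge share one loss, so HiFL and HiFlash started at $0$, with thresholds at most τ, belong to this class.

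**Definition 2 (Synchronous algorithm).** A τ-stale algorithm is *synchronous* if its uploads split into consecutive rounds of at most $b$ uploads, and $r_j$ is always the last index of the preceding round (0 in the first round). The cohorts may be chosen adaptively and at random.

**Definition 3 (Optimal time).** An algorithm is *ε-accurate* if, on every instance,

$$\mu\,\mathbb E\|\hat\omega-\omega^*\|^2\le\epsilon\,[F(0)-F(\omega^*)].$$

Let $T_\tau$ be the infimum, over ε-accurate τ-stale algorithms, of the worst-case value of $\mathbb ET$. Define $T^{\rm syn}_\tau$ in the same way for synchronous algorithms.

## 3 HiLag Design

### 3.1 Overview

Accelerated variance reduction needs many uploads, but a job may overlap only τ of them. HiLag keeps two snapshots for each edge. Gradients at snapshots can be fetched early, in bursts during which nothing else runs. Only the remaining gradients are computed asynchronously, at points known one latency in advance.

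The iteration combines the snapshot momentum of Katyusha [4], random snapshot refreshes [7], nested snapshots [8] and lagged proximal centers [9]. The latency-dependent refresh rates and the scheduler are specific to our problem.

### 3.2 Training Process

**1) Iteration in the cloud.** Given an integer $s\in[1,M]$, set

$$\delta=\frac1{3\|L\|_2},\qquad\theta_m=\delta L_m,\qquad k_m=\sqrt{\min(m,s)},\qquad K=\Big\lceil\frac{5\ln(7/\epsilon)}{\gamma\delta}\Big\rceil.$$

Since $\sqrt m\,L_m\le\|L\|_2$ and $\ln(1/\epsilon)\ge6$,

$$k_m\theta_m\le\tfrac13,\qquad\sum_m\theta_m^2=\tfrac19,\qquad K\delta\le7R.\tag{2}$$

**Algorithm 1 (HiLag iteration).** For all $m$ and $1\le t\le K$, draw in advance independent variables $U_t\sim{\rm Unif}[0,1]$, $\xi^m_t\sim{\rm Bern}(\delta)$ and $\zeta^m_t\sim{\rm Bern}(\delta/k_m)$. All iterates are $0$ for $t\le0$. Let

$$f_m(x)=\big(F^m(x)-\tfrac\mu2\|x\|^2\big)/\beta,$$

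which is convex and 1-smooth. In any term belonging to edge $m$, write $t'=t-L_m$. For $t=1,\dots,K$:

1. Form the query points
$$x^m_t=\big(1-\theta_m(\gamma+k_m+1)\big)y^m_{t'}+\theta_m\big(\gamma z_{t'}+k_mv^m_{t'}+w^m_{t'}\big).$$
2. Form the estimates
$$g^m_t=\nabla f_m(w^m_{t'})+\frac{\xi^m_t}\delta\big[\nabla f_m(v^m_{t'})-\nabla f_m(w^m_{t'})\big]+\frac{k_m\zeta^m_t}\delta\big[\nabla f_m(x^m_t)-\nabla f_m(v^m_{t'})\big].$$
3. Obtain $z_t$ from the linear equation
$$\delta\Big(\sum_mg^m_t+\gamma^2z_t\Big)+3\gamma(z_t-z_{t-1})+\gamma\delta\sum_m\theta_m(z_t-z_{t'})=0.\tag{3}$$
4. Set $y^m_t=x^m_t+\gamma\theta_m(z_t-z_{t'})$.
5. Set $v^m_t=y^m_t$ if $U_t\le k_m\delta$, and $w^m_t=y^m_t$ if $U_t\le\delta$. A snapshot that is not refreshed keeps its previous value.

Output $z_K$.

**2) Scheduling of the edges.** Every job evaluates one gradient, which takes one synchronous client-edge aggregation. There are two kinds of jobs.

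*Burst jobs.* The initial burst $B_0$ evaluates every edge's gradient at $0$. For $t\ge1$, edge $m$ belongs to the burst $B_t$ if step $t$ refreshes $w^m$. It also belongs to $B_t$ if step $t$ refreshes $v^m$ and this snapshot is used in a later step $u$ with $\xi^m_u+\zeta^m_u>0$. In either case, it evaluates $\nabla f_m(y^m_t)$.

*Lagged jobs.* If $\zeta^m_t=1$ and $t>L_m$, the job $(m,t)$ evaluates $\nabla f_m(x^m_t)$. This point is known after step $t-L_m$.

These jobs supply every gradient that Algorithm 1 needs, because $x^m_t=0$ for $t\le L_m$.

The scheduler keeps a clock that runs at real speed except during pauses. A *drain* is a pause that lasts until no job is in flight.

**Algorithm 2 (HiLag scheduler).** Accept every upload on arrival. Serve $B_0$ as in step 2 below, and start the clock at $0$. When it reaches $t\in\{1,\dots,K\}$, pause it and do the following.

1. Execute step $t$ of Algorithm 1.
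2. If $B_t\ne\emptyset$, drain. Then serve $B_t$ in synchronous rounds of $b$ edges, slowest first. The last round may be smaller.
3. Dispatch the lagged jobs of the form $(m,t+L_m)$. If edge $m$ is still busy, first wait for it. After every $b$-th lagged dispatch of the run, drain.
4. Resume the clock.

The schedule depends only on the parameters and the coins. A lagged job is complete when it is needed, since real time advances at least as fast as the clock.

## 4 Convergence Analysis

### 4.1 Convergence of the Iteration

**Lemma 1.** For every $s$, Algorithm 1 satisfies

$$\mu\,\mathbb E\|z_K-\omega^*\|^2\le7e^{-\gamma\delta K/5}\,[F(0)-F(\omega^*)].$$

In particular, it is ε-accurate.

*Proof.* Let $D_m(u,x)=f_m(u)-f_m(x)-\langle\nabla f_m(x),u-x\rangle$. Convexity and 1-smoothness give [10, Theorem 2.1.5]

$$\tfrac12\|\nabla f_m(u)-\nabla f_m(x)\|^2\le D_m(u,x)\le\tfrac12\|u-x\|^2.\tag{4}$$

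Put $\phi_m=D_m(\cdot,\omega^*)\ge0$. Since $\frac M\beta F=\sum_mf_m+\frac{\gamma^2}2\|\cdot\|^2$, we have $\sum_m\nabla f_m(\omega^*)=-\gamma^2\omega^*$ and

$$G_0:=\tfrac M\beta[F(0)-F(\omega^*)]=\sum_m\phi_m(0)+\tfrac{\gamma^2}2\|\omega^*\|^2.$$

*Step 1: one edge.* Suppress the index $m$. By (2), $y_t$ is a convex combination of $y_{t'},z_t,v_{t'},w_{t'}$. The tangent of $\phi$ at $x_t$ is the affine function $u\mapsto\phi(u)-D(u,x_t)$, and it is nonpositive at $\omega^*$. Evaluate it at $y_t$, bound $D(y_t,x_t)$ by (4), and divide by $L=\theta/\delta$:

$$\begin{aligned}\frac{\phi(y_t)-\phi(y_{t'})}L\le{}&-\delta(\gamma+k+1)\phi(y_{t'})+\delta k\,\phi(v_{t'})+\delta\,\phi(w_{t'})\\&-\delta\big[kD(v_{t'},x_t)+D(w_{t'},x_t)\big]\\&+\gamma\delta\langle\nabla\phi(x_t),z_t-\omega^*\rangle+\tfrac12\gamma^2\delta\theta\|z_t-z_{t'}\|^2.\end{aligned}\tag{5}$$

*Step 2: the noise.* Let $\nu_t=\sum_m(g^m_t-\nabla f_m(x^m_t))$. The coins of earlier steps determine $z_{t-1}$ and all points appearing in $\nu_t$. Given those coins, $\nu_t$ has mean zero. Independence, (4) and $k_m\ge1$ give

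$$\begin{aligned}\delta\,\mathbb E\|\nu_t\|^2&\le\sum_m\mathbb E\big[\|\nabla f_m(v^m_{t'})-\nabla f_m(w^m_{t'})\|^2+k_m\|\nabla f_m(x^m_t)-\nabla f_m(v^m_{t'})\|^2\big]\\&\le6\sum_m\mathbb E\big[k_mD_m(v^m_{t'},x^m_t)+D_m(w^m_{t'},x^m_t)\big].\end{aligned}\tag{6}$$

Since $\mathbb E\langle\nu_t,z_{t-1}-\omega^*\rangle=0$, Young's inequality gives

$$-\gamma\delta\,\mathbb E\langle\nu_t,z_t-\omega^*\rangle\le\tfrac32\gamma^2\,\mathbb E\|z_t-z_{t-1}\|^2+\tfrac16\delta^2\,\mathbb E\|\nu_t\|^2.\tag{7}$$

*Step 3: all edges.* Let $Y^m_t,V^m_t,W^m_t$ be the expectations of $\phi_m$ at $y^m_t,v^m_t,w^m_t$, and let $Z_t=\frac12\mathbb E\|z_t-\omega^*\|^2$. The first parenthesis in (3) equals

$$\sum_m\nabla\phi_m(x^m_t)+\nu_t+\gamma^2(z_t-\omega^*).$$

Take the inner product of (3) with $\gamma(z_t-\omega^*)$, and use

$$2\langle z-z',z-\omega^*\rangle=\|z-\omega^*\|^2-\|z'-\omega^*\|^2+\|z-z'\|^2.$$

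Substitute the result into the sum of (5) over $m$, and apply (6) and (7). The squared increments and the $D_m$ terms cancel. What remains is $E_t\le0$ for $1\le t\le K$, where

$$\begin{aligned}E_t={}&\sum_m\Big[\frac{Y^m_t-Y^m_{t'}}{L_m}+\gamma\delta Y^m_{t'}+k_m\delta(Y^m_{t'}-V^m_{t'})+\delta(Y^m_{t'}-W^m_{t'})\Big]\\&+3\gamma^2(Z_t-Z_{t-1})+\gamma^2\delta\sum_m\theta_m(Z_t-Z_{t'})+2\gamma^3\delta Z_t.\end{aligned}$$

For $t\le0$ all differences vanish, so $E_t\le2\gamma\delta G_0$.

*Step 4: summation.* Put $\eta=\gamma\delta/5$, $\lambda=1/(1-\eta)$ and $S_n[X]=\sum_{t=-\infty}^n\lambda^tX_t$. Since $\sum_{t\le0}\lambda^t=1/\eta$, we have $S_K[E]\le10G_0$. We now bound $S_K[E]$ from below.

Fix an edge, and let $n=K-L$ and $p=k\delta\ge5\eta$. The recursion $V_t=(1-p)V_{t-1}+pY_t$ holds for all $t\le K$. It gives $(p-\eta)S_n[V]\le pS_n[Y]$, and hence

$$k\delta\,(S_n[V]-S_n[Y])\le2\eta S_n[Y].$$

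The same bound holds for $W$, with $k$ replaced by $1$. The contribution of this edge's square bracket to $S_K[E]$ is therefore at least

$$\lambda^LS_n[Y]\Big(\frac{\lambda^{-L}-1}L+\gamma\delta-4\eta\Big)\ge0,$$

because $\lambda^{-L}\ge1-\eta L$.

Next, $\lambda^j-1\le2\eta j$ for $1\le j\le L_1$, since $\eta L_1\le1/15$. So the $Z$ terms contribute at least

$$3\gamma^2\lambda^KZ_K+\gamma^2\eta\Big(10-6-2\sum_m\theta_m^2\Big)S_K[Z]\ge3\gamma^2\lambda^KZ_K.$$

Thus $3\gamma^2\lambda^KZ_K\le10G_0$. Substituting $\gamma^2=M\mu/\beta$ proves the lemma. ∎

### 4.2 Staleness and Training Time

**Lemma 2.** Let $b\le M$ and $s=\lfloor M/b\rfloor$. Then HiLag is τ-stale, $\mathbb ET\le43R\Lambda_\tau$, and $\mathbb En_m\le29R$ for every $m$.

*Proof.* Every query is a linear combination of received gradients, so HiLag is zero-respecting. Bursts never overlap lagged jobs. A burst round contains at most $b$ jobs, and at most $b$ lagged jobs are dispatched between consecutive drains. Hence at most $b-1=\tau$ other uploads are accepted during any job.

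Edge $m$ has at most $K\delta/k_m$ lagged jobs in expectation. Summing over the lifetime of a snapshot gives, for $t\ge1$,

$$\Pr(m\in B_t)\le\delta+k_m\delta\sum_{j\ge0}(1-k_m\delta)^j\,2\delta=3\delta.$$

Thus $\mathbb En_m\le1+4K\delta\le29R$. The training time has four parts.

*Running clock.* This takes $K=3K\delta\|L\|_2$ slots.

*Waiting for a busy edge.* Job $(m,t)$ waits only if there is a job $(m,u)$ with $t-L_m<u<t$, and then for at most $L_m$ slots. The expected total is at most $K\delta^2\sum_mL_m^2=K\delta\|L\|_2/3$.

*Bursts.* Each round after the first lasts no longer than the mean latency of the preceding round. So $B_t$ takes at most

$$\max_{m\in B_t}L_m+\frac1b\sum_{m\in B_t}L_m.$$

For $t\ge1$, membership in $B_t$ requires $U_t\le k_m\delta$. The maximum therefore has expectation at most

$$\delta\sum_{m\le s}(\sqrt m-\sqrt{m-1})L_m\le\delta\Gamma_s.$$

These bursts take at most $K\delta(\Gamma_s+3\|L\|_1/b)$ slots in expectation. The burst $B_0$ takes at most $L_1+\|L\|_1/b$.

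*Drains.* A drain lasts at most $L_s$ slots unless a lagged job of an edge $m<s$ is in flight. In that case, charge the drain to the slowest such job. No job is charged twice, so the expected total charge is at most $K\delta\Gamma_s$.

Since $M\le2sb$, we have $\sum_m1/k_m\le\sqrt s+M/\sqrt s\le3b\sqrt s$. The expected number of drains is therefore at most $K\delta\sqrt s$ from bursts, plus $3K\delta\sqrt s$ from lagged dispatches. As $\sqrt s\,L_s\le\Gamma_s$, all drains together take at most $5K\delta\Gamma_s$ slots in expectation.

Adding the four parts gives $\mathbb ET\le(6K\delta+1)\Lambda_\tau\le43R\Lambda_\tau$. ∎

**Theorem 1.** Under Assumption 1, for every τ,

$$T_\tau\le130\,R\Lambda_\tau,\qquad T^{\rm syn}_\tau\le22\,R\Lambda^{\rm syn}_\tau.$$

Both bounds are attained with $\mathbb En_m\le29R$ for every edge.

*Proof.* Lemmas 1 and 2 give the first bound when $b\le M$. For $b>M$, run HiLag with threshold $M-1$, and note that $\Lambda_{M-1}\le3\|L\|_2\le3\Lambda_\tau$.

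For the second bound, take $s=M$ and drop the clock. Serve bursts as before, and run each lagged job as a round of its own. The estimates in Lemma 2 bound the expected time by

$$K\delta(2\Gamma_M+3\|L\|_1/b)+L_1+\|L\|_1/b\le22R\Lambda^{\rm syn}_\tau.$$

The bound on $\mathbb En_m$ is unchanged. ∎

## 5 Lower Bound for Every Staleness Controller

Fix an ε-accurate τ-stale algorithm. Our instances build on Nesterov's chain [10], its division among machines [11], and the random assignment of links to components [5].

### 5.1 Hard Instances

A *link* is a pair of coordinates. Edge $m$ *owns* a set $\mathcal E_m$ of pairwise disjoint links, and has loss

$$F^m(\omega)=\frac\mu2\|\omega\|^2-\langle h,\omega\rangle+\frac\beta8\sum_{\{u,v\}\in\mathcal E_m}(\omega_u-\omega_v)^2.\tag{8}$$

Its Hessian has spectrum in $\{\mu,\mu+\beta/2\}$, so the loss is admissible.

Suppose a coordinate set $S$ contains the support of $h$ and splits no link of $\mathcal E_m$. Setting the coordinates outside $S$ to zero never increases $F^m$. Hence queries supported in $S$ have answers supported in $S$. This gives two facts.

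- **(A)** Job $j$ can reach only the support of $h$, the coordinates in uploads $1,\dots,r_j$, and their partners in $\mathcal E_{m_j}$.
- **(B)** If both $h$ and a query vanish at the two ends of a link, then deleting that link does not change the answer.

A *chain of width $i$* has coordinates $0,1,2,\dots$, and its $u$-th link is $\{u-1,u\}$. Each link has exactly $i$ owners, and adjacent links have no common owner. Link $u$ is *crossed* when coordinate $u$ first appears in an upload.

We support $h$ on coordinate $0$ of each chain. By (A), links are then crossed in order. Each is crossed by one of its owners, in a job that already knew the previous crossing.

**Lemma 3.** Take finitely many chains on disjoint coordinates, with widths $i_a$, and weights $\pi_a\ge0$ summing to one. There is a vector $h$, depending only on the widths and weights, such that the numbers $P_a$ of crossed odd links satisfy

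$$\sum_a\frac{\pi_a}{\sqrt{i_a}}\,\mathbb EP_a\ge\frac R{16}.$$

*Proof.* On a chain of width $i$, put $A=\beta i/(4M)$, and define $\rho>0$ by $4A\sinh^2(\rho/2)=\mu$. Then $\rho\le2\gamma/\sqrt i$.

On chain $a$, let $\omega^*_u$ be proportional to $e^{-\rho u}$, with squared norm $\pi_a$. Set $h=\nabla^2F\,\omega^*$. By the choice of $\rho$, it vanishes at every $u\ge1$. Since $A(1-e^{-\rho})^2\le\mu$,

$$F(0)-F(\omega^*)=\tfrac12\langle\omega^*,\nabla^2F\,\omega^*\rangle\le\mu\|\omega^*\|^2=\mu.$$

On chain $a$, the output vanishes beyond coordinate $2P_a$. Jensen's inequality gives

$$\epsilon\ge\mathbb E\sum_a\pi_a\,e^{-4\gamma(2P_a+1)/\sqrt{i_a}}\ge\exp\Big(-4\gamma-8\gamma\sum_a\frac{\pi_a}{\sqrt{i_a}}\mathbb EP_a\Big).$$

The claim follows from $4\gamma\le3\le\frac12\ln(1/\epsilon)$. ∎

### 5.2 Work and Propagation

**Lemma 4 (Work).** For any costs $c_m\ge0$, some instance has

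$$\mathbb E\sum_mc_mn_m\ge\frac R{16}\sum_mc_m.$$

Some instance has $\mathbb ET\ge R\|L\|_1/(16b)$, and some instance has $\mathbb ET\ge RL_1/16$.

*Proof.* For each $m$, use a chain of width one and weight proportional to $c_m$. Its odd links belong to edge $m$, and its even links to another edge. Then $P_m\le n_m$, and Lemma 3 gives the first claim.

Put $C_j=0$ for $j<0$. By (1),

$$L_{m_j}\le C_j-C_{j-b}.\tag{9}$$

Summing gives $\sum_mL_mn_m\le bT$, so the choice $c=L$ proves the second claim.

For the third, use only the chain of edge 1. Its odd links are crossed by jobs that do not overlap, so $P_1\le T/L_1$. ∎

**Lemma 5 (Propagation).** Let $l_i=L_{2i}$ for $1\le i\le M/2$. Some instance has $\mathbb ET\ge R\|l\|_2/8$.

*Proof.* Use coordinates $u\ge0$. For every $i$ and $u$, give the link $\{u,u+l_i\}$ to edge $2i-1$ or edge $2i$, according to the parity of $\lfloor u/l_i\rfloor$. Each edge's links are disjoint, and none is longer than that edge's latency.

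Define $\rho>0$ by $\sum_i\sinh^2(\rho l_i/2)=\gamma^2$, so that $\rho\le2\gamma/\|l\|_2$. Let $\omega^*_u=e^{-\rho u}$ and $h=\nabla^2F\,\omega^*$. Then $h_u=0$ for $u\ge l_1$, and

$$F(0)-F(\omega^*)=\tfrac12\|\omega^*\|^2\Big[\mu+\frac\beta{4M}\sum_i(1-e^{-\rho l_i})^2\Big]\le\mu\|\omega^*\|^2.$$

By (A), (1) and induction, upload $j$ is supported on $u\le l_1-1+C_j$. Hence

$$\epsilon\ge\mathbb E\,e^{-2\rho(l_1+T)}\ge\exp\big(-4\gamma-4\gamma\,\mathbb ET/\|l\|_2\big).$$

We conclude as in Lemma 3. ∎

### 5.3 Blocking the Slow Edges

The remaining term comes from alternating two kinds of links. One kind can be crossed only by a slow edge. The owners of the other kind are hidden, and finding one usually takes at least $b$ uploads. The threshold allows no slow job to stay in flight throughout such a search.

**Lemma 6 (Blocking).** Let $q=\lfloor M/(4b)\rfloor$. Some instance has $\mathbb ET\ge R\Gamma_q/96$. If the algorithm is synchronous, some instance has $\mathbb ET\ge R\Gamma_{\lfloor M/2\rfloor}/32$.

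*Proof.* Assume $q\ge1$. For each $i\le q$, use a chain of width $i$. Its odd links belong to the $i$ slowest edges. Each even link belongs to an independent, uniformly random $i$-subset of the other edges. Expectations below include this randomness.

Put $d_i=L_i-L_{i+1}$ for $i<q$, and $d_q=L_q$. Give chain $i$ weight proportional to $d_i\sqrt i$. Summation by parts gives

$$\sum_{i\le q}d_i\sqrt i=\sum_{i\le q}L_i(\sqrt i-\sqrt{i-1})\ge\Gamma_q/2.$$

Lemma 3 therefore yields

$$\sum_{i\le q}d_i\,\mathbb EP_i\ge R\Gamma_q/32.\tag{10}$$

*Windows.* Divide the uploads into consecutive windows of $b$, the last possibly shorter. Let $N_i$ count the windows containing an upload from one of the edges $1,\dots,i$.

A window whose smallest edge index is $m\le q$ contributes exactly $L_m$ to $\sum_id_iN_i$, and other windows contribute nothing. By (9), this contribution is at most the combined duration of the window and its predecessor. Thus

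$$\sum_{i\le q}d_iN_i\le2T.\tag{11}$$

*Hidden owners.* Fix chain $i$ and $p\ge1$. Let $j_p$ be the upload that crosses link $2p-1$, or $\infty$ if there is none. Let $O$ be the set of owners of link $2p$. Call $p$ *blocked* if $j_p<\infty$ and no upload with index in $(j_p,j_p+b)$ comes from $O$.

Condition on the seed and on all owner sets except $O$. Consider a reference run, with the same $h$, in which link $2p$ is deleted. This run does not depend on $O$.

By (B), the true run agrees with the reference run before upload $j_p$. Upload $j_p$ comes from an edge outside $O$, and such edges have the same loss in both instances. So the runs continue to agree until the cloud selects a member of $O$.

Consequently, $j_p$ does not depend on $O$. If it is finite, then $p$ is blocked unless $O$ contains one of the at most $b-1$ edges selected next in the reference run. That event has probability at most

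$$\frac{(b-1)\,i}{M-i}\le\frac13.$$

Summing over $p$, the expected number of blocked indices is at least $\frac23\mathbb EP_i$.

If $p$ is blocked, then $j_{p+1}>j_p+b$. The uploads $j_p$ of blocked indices thus lie in distinct windows, each counted by $N_i$. Hence $\mathbb EP_i\le\frac32\mathbb EN_i$. With (10) and (11), this gives $\mathbb ET\ge R\Gamma_q/96$ on average over the owner sets, and so for some choice of them.

*Synchronous case.* Take $q=\lfloor M/2\rfloor$, and let $N_i$ count rounds instead of windows. A round crosses at most one link of each chain, so $P_i\le N_i$. A round lasts at least as long as its slowest job, so $\sum_id_iN_i\le T$. Now apply (10). ∎

**Theorem 2.** Under Assumption 1, for every τ and for the zero-respecting classes of Definitions 1 and 2,

$$\frac{R\Lambda_\tau}{500}\le T_\tau\le130\,R\Lambda_\tau,\qquad\frac{R\Lambda^{\rm syn}_\tau}{112}\le T^{\rm syn}_\tau\le22\,R\Lambda^{\rm syn}_\tau.$$

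*Proof.* The upper bounds are Theorem 1. Since the latencies are sorted, $\|L\|_2\le L_1+\sqrt2\|l\|_2$. The terms $L_m/\sqrt m$ decrease, and $\lfloor M/b\rfloor\le4\lfloor M/(4b)\rfloor+3$. Hence

$$\Gamma_{\lfloor M/b\rfloor}\le4\Gamma_{\lfloor M/(4b)\rfloor}+3L_1,\qquad\Gamma_M\le3\Gamma_{\lfloor M/2\rfloor}.$$

Lemmas 4–6 now give $R\Lambda_\tau\le(16+12+16+384+48)\,T_\tau$ and $R\Lambda^{\rm syn}_\tau\le(16+96)\,T^{\rm syn}_\tau$. ∎

**Remark 1 (Small edge-cloud divergence).** The analysis in [1] assumes $\|\nabla F^m-\nabla F\|^2\le\Delta$. Theorem 2 persists under this assumption for every $\Delta>0$.

To see this, write the last term of (8) as $\frac12\|Q_m\omega\|^2$, with $\|Q_m\|^2\le\beta/2$. Replace it by the Huber function of $\|Q_m\omega\|$ with threshold $\sqrt\beta\|\omega^*\|$. This preserves admissibility, $\omega^*$, $F(0)-F(\omega^*)$, (A) and (B). The divergence is now at most $2\beta^2\|\omega^*\|^2$ everywhere, and the proofs are unchanged when $\omega^*$ is scaled down. With Δ fixed, these instances describe training within a distance of order $\sqrt\Delta/\beta$ from the optimum.

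## 6 Consequences for Staleness Control

All statements here concern the model of Section 2. Suprema range over latency profiles.

**Corollary 1 (Value of asynchrony).**

$$\sup_L\frac{T^{\rm syn}_\tau}{T_\tau}\asymp\sqrt{\ln\big(2+\min\{M,\ b,\ b^3/M\}\big)}.$$

In particular, the gain stays bounded if and only if $\tau=O(M^{1/3})$.

*Proof.* Let $s=\lfloor M/b\rfloor$, $n=\min(M,b^2)$ and $H=\sum_{s<m\le n}1/m$. Use Cauchy–Schwarz for $s<m\le n$, and $1/\sqrt m\le1/b$ for $m>b^2$. This gives

$$\Gamma_M\le\Gamma_s+\sqrt H\,\|L\|_2+\|L\|_1/b.$$

So the ratio is $O(\sqrt{1+H})$.

The ratio is always at least one, so for the converse assume $H\ge1$. Take $L_m=\lceil A/\sqrt{\max(m,s)}\rceil$ for $m\le n$, and $L_m=1$ otherwise. As $A\to\infty$, we have $\Lambda_\tau/A\le\sqrt{1+H}+4+o(1)$, whereas $\Lambda^{\rm syn}_\tau/A\ge H$.

Finally, $1+H\asymp\ln(2+n/(s+1))$ and $n/(s+1)\asymp\min\{M,b,b^3/M\}$. ∎

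**Corollary 2 (Price of the threshold).**

$$\sup_L\frac{T_\tau}{T_\infty}\asymp\frac{\sqrt M}b+\sqrt{\ln\Big(2+\frac Mb\Big)}.$$

*Proof.* Apply Cauchy–Schwarz to the last two terms of $\Lambda_\tau$ for the upper bound. Equal latencies give a ratio of order at least $1+\sqrt M/b$. For the logarithmic term, take $L_m=\lceil A/\sqrt m\rceil$ for $m\le M/b$ and $L_m=1$ otherwise, and let $A\to\infty$. ∎

A threshold of order $\sqrt M$ therefore costs only a constant factor when latencies are equal. To cost only a constant factor for every profile, it must be $\Omega(M)$.

**Corollary 3 (System cost).** For any costs $c_m\ge0$ per upload, the optimal worst-case value of $\mathbb E[T+\sum_mc_mn_m]$ over ε-accurate τ-stale algorithms is

$$\Theta\Big(R\Big[\Lambda_\tau+\sum_mc_m\Big]\Big).$$

HiLag attains this order without knowing the costs.

*Proof.* Combine Theorems 1 and 2 with Lemma 4. ∎

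This is the undiscounted objective of the HiFlash agent when costs and latencies are constant in time. In that setting, a learned controller with thresholds at most τ can improve on HiLag's worst-case cost by at most a constant factor.

**Remark 2 (Comparison with standard methods).** Suppose $\sqrt M$ edges have latency $A\ge\sqrt M$, the others have latency one, and $b\ge M^{1/4}$. Then $T_\tau\asymp AM^{1/4}R$.

Mini-batch Katyusha with uniform cohorts of size $c$ has a guarantee of order $(\sqrt M+M/c)R$ rounds [4]. Each round contains a slow edge with probability of order $\min(1,c/\sqrt M)$. Its time guarantee is therefore of order $A\sqrt M\,R$ for every $c$, a factor $M^{1/4}$ above the optimum.

## 7 Related Work

### 7.1 Finite-Sum and Distributed Optimization

Woodworth and Srebro [5] proved that randomized methods need order $\sqrt{M\kappa}\ln(1/\epsilon)$ component queries in the ill-conditioned, high-accuracy regime, even with proximal oracles. The first claim of Lemma 4 is a weighted version of that bound for zero-respecting methods. For unit latencies, Theorem 2 reduces to $(\sqrt\kappa+\sqrt{M\kappa}/b)\ln(1/\epsilon)$, the rate of mini-batch Katyusha [4].

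Arjevani and Shamir [11] and Scaman et al. [19] give lower bounds for distributed methods, and Wang [18] treats capped participation under Hessian similarity. These results do not combine unequal latencies with a staleness constraint.

### 7.2 Asynchronous Acceleration

Fang et al. [14] and Zhou et al. [15] accelerate asynchronous variance reduction when the workers share the data. Glasgow and Wootters [16] analyze a non-accelerated method for distributed data with random delays. Even et al. [20] study heterogeneous delays in decentralized networks.

Zhang and Jaillet [9] update dual blocks at different deterministic periods. Their rates depend on averages of the periods and their squares, rather than on the largest period. The lagged terms in (3) follow their use of several proximal centers. Our contribution is the dependence on τ, which comes from the scheduler and from Lemma 6.

### 7.3 Time Complexity and Staleness Control

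Tyurin and Richtárik [12] established optimal time complexities for stochastic gradient oracles. In their heterogeneous model only the average loss must be smooth, and the deterministic term is governed by the slowest worker.

Begunov and Tyurin [13] show that synchronous SGD with backup workers is optimal up to a factor $\log M$ for homogeneous nonconvex stochastic problems with fixed computation times. This is the closest result we know to Corollary 1. Their slow workers can be ignored, whereas each of our edges holds indispensable data.

Alahyane et al. [17] use queueing models to tune routing and concurrency in asynchronous FL. We know of no earlier matching bounds on training time as a function of both the staleness threshold and the latency profile.

## 8 Conclusion

We have determined the order of the optimal training time under every staleness threshold, for equally weighted edges with fixed latencies and smooth, strongly convex losses with $\kappa\ge2M$. In this model, one data-independent random schedule is order-optimal in both time and resource cost. Asynchrony improves on the best synchronous rounds by at most $O(\sqrt{\ln M})$.

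The lower bounds are proved for zero-respecting algorithms in $\ell_2$, with losses chosen after the association. They do not exclude gains from an association that makes the edge Hessians similar. HiLag stores a history of iterates in the cloud, and we have not evaluated it experimentally. Time-varying latencies, unequal weights and the range $\kappa<2M$ are not covered.
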